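# The modified relaxation CQ algorithm without consistency: a stepsize threshold and a self-tuning rule

Claude

*Autonomous unpublished manuscript*

**Abstract** Gibali, Liu and Tang proved that the relaxed CQ algorithm with an Armijo line search converges weakly for the split feasibility problem $c(x)\le0$, $q(Ax)\le0$, provided that a solution exists. We keep their assumptions on $c$ and $q$ and drop consistency. The target is then a minimizer of the violation $q(Ax)_+$ subject to $c(x)\le 0$. If the data have Lipschitz gradients and there are a minimizer and a Lagrange multiplier, the unchanged algorithm converges weakly to a minimizer whenever its initial trial step is below an explicit threshold. The threshold is sharp when $c$ is affine. For nonsmooth data the unchanged algorithm can fail for all parameters, so we add a scalar recursion that tunes the trial step without any problem constants. Under a calmness condition weaker than both consistency and Slater's condition, the iterates then converge weakly to a minimizer if there is one, and are unbounded otherwise. On consistent problems the steps remain bounded away from zero. The result applies to the LASSO problem with noisy data.

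**Keywords** Split feasibility problem · Inconsistent problem · Armijo line search · Subgradient projection

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a nonzero bounded linear operator, and $C\subseteq H_1$, $Q\subseteq H_2$ nonempty closed convex sets. The Split Feasibility Problem (SFP) of Censor and Elfving [1] reads
$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$
With measured data, (1.1) often has no solution. Byrne's CQ algorithm [2,3] tolerates this, since it is the projected gradient method for
$$\min_{x\in C}\ \tfrac12\operatorname{dist}(Ax,Q)^2. \tag{1.2}$$
However, it needs exact projections onto $C$ and $Q$.

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [4] replaced both sets by half-spaces, following Fukushima [5]. Qu and Xiu [6] added an extragradient step and a line search, so that $\|A\|$ need not be known. Gibali, Liu and Tang [7, Theorem 3.1] proved that this algorithm converges weakly in Hilbert spaces. Other stepsizes, norm convergence and rates are studied, for example, in [8–10]. The results of [4,6–10] assume that (1.1) is consistent.

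Less is known about subgradient projections without consistency; see [11] and the review [12]. The closest results concern a fixed operator or objective over a set that is relaxed to half-spaces. One group [5,13–15] allows nonsmooth constraints, but uses prescribed vanishing steps together with Slater's condition or an error bound. He and Wu [16] and Cao and Guo [17] allow nonvanishing steps, but need a smooth constraint and a known bound of multiplier type. In the algorithm of [6,7] the operator itself changes at each iteration, because $Q$ is relaxed too.

In this paper we remove consistency from the theorem of [7]. Write $t_+=\max\{t,0\}$ and
$$f=q\circ A,\qquad \delta=\inf_{x\in C}f(x)_+,\qquad S=\{x\in C: f(x)\le\delta\},\qquad d(x)=\operatorname{dist}(Ax,Q). \tag{1.3}$$
If $\delta=0$, then $S$ is the solution set of (1.1). If $\delta>0$, it is the set of minimizers of $f$ on $C$. Under the assumptions of [7] on $c$ and $q$, we prove two theorems.

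* **The unchanged algorithm (Theorem 3.1).** Let $\gamma$ be the initial trial step and $\mu$ the line search tolerance. Suppose that $\delta>0$, that $\nabla f$ and $\nabla c$ are Lipschitz with constants $L_f$ and $L_c$, and that $\lambda$ is a Lagrange multiplier. The iterates converge weakly to a point of $S$ if some $z\in S$ satisfies
$$\gamma\, d(z)^2(L_f+2\lambda L_c)<2(1-\mu^2)\,\delta .$$
For affine $c$ the factor $1-\mu^2$ can be omitted, and the resulting threshold cannot be increased.

* **A self-tuning trial step (Theorem 3.2).** One scalar recursion for $\gamma$ removes both the threshold and the smoothness. Under the calmness condition (A3) below, the iterates converge weakly to a point of $S$ whenever $S\neq\emptyset$. On consistent problems the steps stay bounded away from zero. The recursion contains a modulus $\omega$. With one choice of $\omega$, the steps also stay bounded away from zero on solvable problems that have a multiplier and gradients Lipschitz on bounded sets. With another, (A3) holds for every finite-dimensional semialgebraic problem with $S$ nonempty and bounded, without any constraint qualification.

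Several ideas come from earlier work. Paying for infeasibility by a multiplier times the curvature of $c$ is the idea of [16,17]. Steps driven by an accumulated quantity come from adaptive gradient methods [18,19]. Linearization errors are used for this purpose in [20], and adaptation to Hölder smoothness follows the aim of [21]. To our knowledge, three ingredients are new: the estimate for the varying operator (Lemma 3.3), the rule (3.11)–(3.12), and the identification of weak cluster points without an error bound (Lemma 3.4).

Section 2 collects assumptions and tools. Section 3 contains the algorithm and the two theorems. Section 4 gives applications to (1.2) and to the LASSO problem, together with two counterexamples.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $P_K$ is the projection onto a nonempty closed convex subset $K$ of a Hilbert space $H$. The next three lemmas are standard; see [22].

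**Lemma 2.1** *The operator $P_K$ is monotone and nonexpansive. If $p=P_K(x-v)$ and $y\in K$, then*
$$\|p-y\|^2\le\|x-y\|^2-\|p-x\|^2+2\langle v,y-p\rangle .$$

**Lemma 2.2** (Opial) *Let $\emptyset\ne D\subseteq H$. If $\lim_k\|x^k-z\|$ exists for every $z\in D$ and all weak cluster points of $\{x^k\}$ lie in $D$, then $\{x^k\}$ converges weakly to a point of $D$.*

**Lemma 2.3** *If $g:H\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitz, then*
$$\frac{\|\nabla g(x)-\nabla g(y)\|^2}{2L}\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\frac L2\|x-y\|^2 .$$
*For $L=0$ the quotient is read as $0$.*

The following two assumptions are those of [7]. They are in force throughout.

**(A1)** The nonempty sets $C$ and $Q$ are $\{c\le0\}$ and $\{q\le0\}$. The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, and $\partial c$, $\partial q$ are bounded on bounded sets.

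**(A2)** A subgradient of $c$ and of $q$ can be computed at every point.

In particular, $c$ and $f$ are weakly lower semicontinuous, and Lipschitz on bounded sets. When $\delta>0$, a *Lagrange multiplier* is a number $\lambda\ge0$ such that $f+\lambda c\ge\delta$ on $H_1$. One exists under Slater's condition $\inf c<0$ [23, Sect. 8.3]. We measure the error of a point by
$$\Gamma(x)=c(x)_++|f(x)_+-\delta| ,$$
which vanishes exactly on $S$.

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ such that $\omega(t)\ge\min\{1,t\}$ and $\omega(t)\log^2t\to0$ as $t\downarrow0$.

We shall use the moduli
$$\omega_1(t)=\min\{1,t\},\qquad \omega_0(t)=\Big(1+\tfrac13\big(\log\tfrac1t\big)_+\Big)^{-3},\quad \omega_0(0)=0 .$$
Theorem 3.2 needs the following calmness condition for a given modulus $\omega$.

**(A3)** There is $\Lambda\ge0$ such that $f(x)_++\Lambda\,\omega(c(x)_+)\ge\delta$ for all $x\in H_1$.

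**Lemma 2.4** (i) *If $\delta=0$, or if a Lagrange multiplier exists, then (A3) holds for every modulus.*

(ii) *If $H_1,H_2$ are finite-dimensional, $c,q$ are semialgebraic, and $S$ is nonempty and bounded, then (A3) holds for $\omega_0$.*

*Proof* (i) Take $\Lambda=0$ in the first case and $\Lambda=\max\{\lambda,\delta\}$ in the second.

(ii) The function $v(t)=\inf\{f(x)_+:c(x)\le t\}$, $t\ge0$, is finite, convex, nonincreasing and semialgebraic, and $v(0)=\delta$. For $t>0$ choose $x_t$ with $c(x_t)\le t$ and $f(x_t)_+\le v(t)+t$. The convex function $\max\{c,f-\delta\}$ has the nonempty bounded level set $S$, so all its level sets are bounded. Hence $x_t$ has a cluster point as $t\downarrow0$. This point lies in $C$, which gives $v(t)\to\delta$.

Thus $v$ is continuous on $[0,1]$. The Łojasiewicz inequality [24, Sect. 2.6] yields $K,\theta>0$ with $\delta-v(t)\le Kt^\theta$ on $[0,1]$. The ratio $t^\theta/\omega_0(t)$ is bounded on $(0,1]$, and $\omega_0=1$ on $[1,\infty)$. So $\delta-v(t)\le\Lambda\omega_0(t)$ for some $\Lambda$ and all $t\geq 0$, which gives (A3). ∎

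Given $x^k$, choose $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and put
$$C_k=\{x:c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y:q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\}.$$
Then $C\subseteq C_k$ and $Q\subseteq Q_k$. Define the affine functions
$$f_k(x)=q(Ax^k)+\langle\eta^k,Ax-Ax^k\rangle\le f(x),\qquad h_k=f_k/\|\eta^k\| .$$
If $\eta^k=0$, then $f_k\equiv\min q\le0$ and $Q_k=H_2$, and we set $h_k\equiv0$. In both cases $a_k=\nabla h_k$ satisfies $\|a_k\|\le\|A\|$, and
$$h_k(x)_+=\operatorname{dist}(Ax,Q_k)\le d(x). \tag{2.1}$$

## 3 Convergence of the modified relaxation CQ algorithm without consistency

By the formula for the projection onto a half-space, the operator used in [6,7] is
$$F_k(x)=A^*(I-P_{Q_k})Ax=h_k(x)_+\,a_k .$$

### 3.1 The algorithm and basic estimates

Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x^0\in H_1$. At iteration $k$, given a trial step $\gamma_k\in(0,\gamma]$, compute
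$$\bar x^k=P_{C_k}\big(x^k-\alpha_kF_k(x^k)\big), \tag{3.1}$$
where $\alpha_k$ is the largest of the numbers $\gamma_k,\gamma_kl,\gamma_kl^2,\dots$ for which
$$\alpha_k\|F_k(x^k)-F_k(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.2}$$
Then set
$$x^{k+1}=P_{C_k}\big(x^k-\alpha_kF_k(\bar x^k)\big). \tag{3.3}$$
The choice $\gamma_k\equiv\gamma$ is the algorithm of [6,7]. We use the notation
$$\rho_k=\|\bar x^k-x^k\|,\qquad \varepsilon_k=f(\bar x^k)-f_k(\bar x^k)+c(\bar x^k)_+,\qquad g_k=(f_k(\bar x^k)-\delta)_+,$$
$$E_k(y)=\langle F_k(\bar x^k),y-\bar x^k\rangle=h_k(\bar x^k)_+\big(h_k(y)-h_k(\bar x^k)\big).$$
The definitions give
$$c(\bar x^k)_+\le\varepsilon_k,\qquad c(\bar x^k)_++f(\bar x^k)_+\le\delta+g_k+\varepsilon_k. \tag{3.4}$$
Consequently, if $f_++\Lambda c_+\ge\delta$ on $H_1$, then
$$\Gamma(\bar x^k)\le g_k+(2+\Lambda)\varepsilon_k. \tag{3.5}$$

The first lemma and inequality (3.6) are the parts of the analysis in [6,7] that do not use consistency.

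**Lemma 3.1** *The line search terminates, and $\beta\gamma_k\le\alpha_k\le\gamma_k$ with $\beta=\min\{1,\mu l/(\gamma\|A\|^2)\}$. Moreover, $(1-\mu)\rho_k\le\|x^{k+1}-x^k\|$.*

*Proof* Since $F_k$ is $\|A\|^2$-Lipschitz, every step not exceeding $\mu/\|A\|^2$ passes (3.2). Hence $\alpha_k\ge\min\{\gamma_k,\mu l/\|A\|^2\}\ge\beta\gamma_k$. Nonexpansiveness of $P_{C_k}$ and (3.2) give $\|x^{k+1}-\bar x^k\|\le\mu\rho_k$, and the last claim follows. ∎

**Lemma 3.2** *Let $y\in C$. Then*
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-(1-\mu^2)\rho_k^2+2\alpha_kE_k(y). \tag{3.6}$$
*Furthermore:*

(i) *$E_k(y)\le d(y)^2/4$.*

(ii) *If $f_k(\bar x^k)>f(y)_+$, then $E_k(y)\le-f_k(\bar x^k)\big(f_k(\bar x^k)-f(y)\big)/\|\eta^k\|^2$.*

(iii) *If $\{x^k\}$ is bounded, then so is $\{\bar x^k\}$, and there is $M>0$ with $\|\eta^k\|\le M$ and $\varepsilon_k\le M\rho_k$ for all $k$. If in addition $\nabla f$ and $\nabla c$ are $\nu$-Hölder on bounded sets, $0<\nu\le1$, then $\varepsilon_k=O(\rho_k^{1+\nu})$.*

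*Proof* Lemma 2.1, applied to (3.3) and to (3.1), gives
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\|x^{k+1}-x^k\|^2+2\alpha_k\langle F_k(\bar x^k),y-x^{k+1}\rangle, \tag{3.7}$$
$$\|\bar x^k-x^{k+1}\|^2\le\|x^k-x^{k+1}\|^2-\rho_k^2+2\alpha_k\langle F_k(x^k),x^{k+1}-\bar x^k\rangle .$$
By (3.2),
$$2\alpha_k\langle F_k(x^k)-F_k(\bar x^k),x^{k+1}-\bar x^k\rangle\le\mu^2\rho_k^2+\|x^{k+1}-\bar x^k\|^2 .$$
Adding the three inequalities yields (3.6).

Part (i) follows from (2.1) and $t(d(y)-t)\le d(y)^2/4$. Part (ii) follows from $f_k(y)\le f(y)$.

For (iii), note that $\|\bar x^k-y\|\le\|x^k-y\|+\gamma\|A\|d(x^k)$. Since $\bar x^k\in C_k$,
$$\varepsilon_k\le\big[f(\bar x^k)-f(x^k)-\langle A^*\eta^k,\bar x^k-x^k\rangle\big]+\big[c(\bar x^k)-c(x^k)-\langle\xi^k,\bar x^k-x^k\rangle\big].$$
Here $A^*\eta^k\in\partial f(x^k)$. Both brackets are $O(\rho_k)$ by (A1), and $O(\rho_k^{1+\nu})$ in the Hölder case. ∎

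If $\delta=0$ and $z\in S$, then $E_k(z)\le0$ by (i). The proof in [7] rests on this sign, which is lost when $\delta>0$. The next lemma replaces it. It needs no lower bound on $\|\eta^k\|$.

**Lemma 3.3** *Let $\delta>0$, $z\in S$, $y\in C_k$ and $e=h_k(y)_+\big(h_k(z)-h_k(y)\big)$.*

(i) *We have $e\le\dfrac{d(z)^2}{\delta}\big(\delta-f_k(y)_+\big)_+$.*

(ii) *If $\nabla f$ and $\nabla c$ are Lipschitz with constants $L_f$ and $L_c$, and $\lambda$ is a Lagrange multiplier, then*
$$e\le\frac{d(z)^2}{4\delta}(L_f+2\lambda L_c)\|y-x^k\|^2 .$$

*Proof* We may assume $0<h_k(y)<h_k(z)$, since otherwise $e\le0$. Put
$$t=\frac{h_k(y)}{h_k(z)}=\frac{f_k(y)}{f_k(z)}\in(0,1),\qquad B=\delta-f_k(z)\ge0 .$$
Then $\delta(1-t)=\delta-f_k(y)-tB$. By (2.1),
$$e=h_k(z)^2\,t(1-t)\le\frac{d(z)^2}{\delta}\,t\big(\delta-f_k(y)-tB\big). \tag{3.8}$$
This proves (i).

For (ii), note that $\lambda c(z)=0$ and that $z$ minimizes $f+\lambda c$. Hence $\nabla f(z)+\lambda\nabla c(z)=0$. Let
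$$u=\nabla f(x^k)-\nabla f(z),\qquad w=\nabla c(x^k)-\nabla c(z),\qquad \rho=\|y-x^k\|.$$
Lemma 2.3 gives $B\ge\|u\|^2/(2L_f)$ and
$$f_k(y)\ge\delta+\langle\nabla f(z),y-z\rangle+\frac{\|u\|^2}{2L_f}-\|u\|\rho .$$
Since $y\in C_k$, the same lemma gives
$$0\ge c(z)+\langle\nabla c(z),y-z\rangle+\frac{\|w\|^2}{2L_c}-\|w\|\rho\ \ge\ c(z)+\langle\nabla c(z),y-z\rangle-\frac{L_c}2\rho^2 .$$
Add $\lambda$ times the last inequality to the preceding one. The terms in $y-z$ cancel, and we obtain
$$\delta-f_k(y)-tB\le\|u\|\rho-\frac{(1+t)\|u\|^2}{2L_f}+\frac{\lambda L_c}2\rho^2\le\Big(\frac{L_f}{2(1+t)}+\frac{\lambda L_c}2\Big)\rho^2 .$$
Insert this in (3.8), and use $t/(1+t)\le1/2$ and $t\le1$. ∎

Both theorems rest on the following convergence principle.

**Lemma 3.4** *Suppose that $S\ne\emptyset$ and that $\sum_k\alpha_kE_k(z)_+<\infty$ for every $z\in S$. Then $\lim_k\|x^k-z\|$ exists for every $z\in S$, and*
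$$\sum_k\rho_k^2<\infty,\qquad\sum_k\varepsilon_k^2<\infty,\qquad\sum_k\alpha_kg_k(g_k+\delta)<\infty. \tag{3.9}$$
*If also $\sum_k\alpha_k=\infty$, then $\{x^k\}$ converges weakly to a point of $S$.*

*Proof* By (3.6), $\|x^k-z\|^2$ is nonincreasing up to summable errors, so it converges. Summing (3.6) shows that $\sum\rho_k^2$ and $\sum\alpha_k(-E_k(z))_+$ are finite. Lemma 3.2(ii) and (iii) give $(-E_k(z))_+\ge g_k(g_k+\delta)/M^2$ and $\varepsilon_k\le M\rho_k$. This proves (3.9).

Now let $\sum\alpha_k=\infty$. Since $\rho_k\to0$ and $\varepsilon_k\to0$, (3.4) shows that all weak cluster points of $\{x^k\}$ lie in $C$. Let $x^{k_n}\rightharpoonup y$. By Lemma 2.2 it suffices to prove that $y\in S$. Put
$$\theta_n=\Big(\frac1n+\sum_{i\ge k_n}\alpha_ig_i^2\Big)^{1/4}\to0 .$$
Let $j_n$ be the first index $j\ge k_n$ with $g_j\le\theta_n$. It exists because $\sum\alpha_i=\infty$ and $\sum\alpha_ig_i^2<\infty$. By its minimality,
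$$\sum_{k_n\le i<j_n}\alpha_i\le\theta_n^{-2}\sum_{i\ge k_n}\alpha_ig_i^2\le\theta_n^2 .$$
As $y\in C$, inequality (3.6) and Lemma 3.2(i) yield
$$\|x^{j_n}-y\|^2\le\|x^{k_n}-y\|^2+\tfrac12d(y)^2\theta_n^2. \tag{3.10}$$

Passing to a subsequence, assume $x^{j_n}\rightharpoonup z\in C$. Since $g_{j_n}\to0$, (3.4) and weak lower semicontinuity give $f(z)\le\delta$. So $z\in S$, and $R=\lim_k\|x^k-z\|$ exists. Expanding the squares, we find
$$\|x^{j_n}-y\|^2\to R^2+\|y-z\|^2,\qquad\|x^{k_n}-y\|^2\to R^2-\|y-z\|^2 .$$
Now (3.10) forces $y=z\in S$. ∎

### 3.2 The unchanged algorithm

**Theorem 3.1** *Assume (A1), (A2), $S\ne\emptyset$ and $\gamma_k\equiv\gamma$. If $\delta>0$, assume in addition that $\nabla f$ and $\nabla c$ are Lipschitz with constants $L_f$ and $L_c$, that $\lambda$ is a Lagrange multiplier, and that for some $z\in S$ the number*
$$\kappa=\frac{\gamma\,d(z)^2(L_f+2\lambda L_c)}{2\delta}$$
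*satisfies $\kappa<1-\mu^2$, or merely $\kappa<1$ when $c$ is affine. Then, for every $x^0$, the sequence $\{x^k\}$ converges weakly to a point of $S$.*

*When $\delta>0$, the following also hold.*

(i) *$\sum_k\Gamma(\bar x^k)<\infty$. In particular, $\min_{j\le k}\Gamma(\bar x^j)=o(1/k)$.*

(ii) *If $\kappa<1-\mu^2$ and $f+\lambda c$ is strongly convex, then $\|x^k-z\|\to0$ linearly.*

*Proof* By Lemma 3.1, $\alpha_k\ge\beta\gamma$. If $\delta=0$, then $E_k\le0$ on $S$ and Lemma 3.4 applies. This case is [7, Theorem 3.1].

Let $\delta>0$. We first show that $\sum\rho_k^2<\infty$. Lemma 3.3(ii) with $y=\bar x^k$ gives $2\alpha_kE_k(z)\le\kappa\rho_k^2$. If $\kappa<1-\mu^2$, the claim follows by summing (3.6).

Suppose instead that $c$ is affine and $\kappa<1$. Then $C_k=C$, and $x^k\in C$ for $k\ge1$. Fix $k\ge1$ and put $p(s)=P_C(x^k-sa_k)$. Since $P_C$ is monotone, $s\mapsto h_k(p(s))$ is nonincreasing. We have
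$$x^k=p(0),\qquad\bar x^k=p\big(\alpha_kh_k(x^k)_+\big),\qquad x^{k+1}=p\big(\alpha_kh_k(\bar x^k)_+\big).$$
It follows first that $h_k(\bar x^k)\le h_k(x^k)$, and then that $h_k(\bar x^k)\le h_k(x^{k+1})$. Therefore
$$\langle F_k(\bar x^k),z-x^{k+1}\rangle\le\Big[h_k(x^{k+1})_+\big(h_k(z)-h_k(x^{k+1})\big)\Big]_+ .$$
Inequality (3.7) and Lemma 3.3(ii) with $y=x^{k+1}$ now give
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(1-\kappa)\|x^{k+1}-x^k\|^2 .$$
The claim follows from Lemma 3.1.

In either case, Lemma 3.3(ii) gives $E_k(z')_+=O(\rho_k^2)$ for every $z'\in S$. Lemma 3.4 then yields weak convergence.

(i) We have $\sum g_k<\infty$ by (3.9), and $\varepsilon_k=O(\rho_k^2)$ by Lemma 3.2(iii). Apply (3.5) with $\Lambda=\lambda$.

(ii) In (3.6), bound $E_k(z)$ by Lemma 3.2(ii) when $g_k>0$, and by Lemma 3.3(ii) otherwise. This gives
$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge(1-\mu^2-\kappa)\rho_k^2+2\beta\gamma\delta M^{-2}g_k .$$
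By strong convexity and (3.4), there is $m>0$ such that
$$m\|\bar x^k-z\|^2\le f(\bar x^k)+\lambda c(\bar x^k)-\delta\le g_k+(1+\lambda)\varepsilon_k .$$
Hence $\|x^k-z\|^2=O(g_k+\rho_k^2)$. So each iteration decreases $\|x^k-z\|^2$ by at least a fixed fraction of its value. ∎

**Remark 3.1** If $d(z)\le Kf(z)$, then $\kappa\le\frac12\gamma K^2\delta(L_f+2\lambda L_c)$. With the other constants fixed, the admissible range of $\gamma$ thus grows at least like $1/\delta$ as $\delta\downarrow0$. This agrees with the absence of any restriction on $\gamma$ in [7].

### 3.3 A self-tuning trial step

Fix a modulus $\omega$ and a number $T\ge0$, and let $\psi(t)=\big((1+t)\log^2(\mathrm e+t)\big)^{-1}$. Starting from $\sigma_0=0$, use the trial step
$$\gamma_k=\gamma\,\psi\big((\sigma_k-T)_+\big). \tag{3.11}$$
After iteration $k$, set
$$r_k=c(\bar x^k)_++f(\bar x^k)_+,\qquad s_k=\min\{1,r_k^2\}\,\omega(\varepsilon_k),\qquad\sigma_{k+1}=\sigma_k+s_k. \tag{3.12}$$
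The extra cost is one value of $c$ and one value of $q$ per iteration. The rule uses neither $\delta$, $\Lambda$, $\|A\|$ nor any smoothness constant.

**Theorem 3.2** *Assume (A1), (A2) and (A3) for a modulus $\omega$. Let $\{x^k\}$ be generated by (3.1)–(3.3) and (3.11)–(3.12) with the same $\omega$, and with arbitrary $x^0$, $\gamma>0$, $l,\mu\in(0,1)$ and $T\ge0$.*

(i) *If $S\ne\emptyset$, then $\{x^k\}$ converges weakly to a point of $S$.*

(ii) *If (1.1) is consistent, then $\inf_k\alpha_k>0$ and $\min_{j\le k}\Gamma(\bar x^j)=o(k^{-1/2})$.*

(iii) *Let $S\ne\emptyset$, $\delta>0$ and $\omega=\omega_1$. Then*
$$\min_{j\le k}\Gamma(\bar x^j)=o\big(k^{-(1+\nu)/2}\log^2k\big)$$
*holds for $\nu=0$. It holds for $\nu\in(0,1)$ if $\nabla f$ and $\nabla c$ are $\nu$-Hölder on bounded sets. If they are Lipschitz on bounded sets, then $\inf_k\alpha_k>0$ and the rate is $o(1/k)$.*

(iv) *If $S=\emptyset$, then $\{x^k\}$ is unbounded.*

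*Proof* We begin with three properties of the rule. The sequence $\{\gamma_k\}$ is nonincreasing, and $\gamma_k\ge\gamma\psi(\sigma_k)$. Since $s_k\le1$, we have $\sigma_k\ge t-1$ for $t\in[\sigma_k,\sigma_{k+1}]$. Therefore
$$\sum_k\gamma_ks_k\le\gamma\int_0^\infty\psi\big((t-1-T)_+\big)\,dt<\infty. \tag{3.13}$$

Next suppose that $N=\sum_k\varepsilon_k^2$ is finite. For $t>0$, at most $N/t^2$ indices satisfy $\varepsilon_j>t$. Hence
$$\sigma_k\le\frac N{t^2}+\omega(t)\sum_{j<k}\min\{1,r_j^2\}. \tag{3.14}$$
Taking $t=k^{-1/4}$ gives $\sigma_k=o(k/\log^2k)$, and so $k\gamma_k\to\infty$. With Lemma 3.1, this proves the implication
$$\sum_k\varepsilon_k^2<\infty\quad\Longrightarrow\quad\sum_k\alpha_k=\infty. \tag{3.15}$$

(i) Let $z\in S$. If $\delta=0$, then $E_k(z)\le0$. Let $\delta>0$. By (A3), $\delta\le r_k+\Lambda\omega(r_k)$, so $\inf_kr_k>0$. Hence
$$\omega(\varepsilon_k)=O(s_k). \tag{3.16}$$
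Again by (A3),
$$\delta-f_k(\bar x^k)_+\le\min\{\delta,\ \varepsilon_k+\Lambda\omega(\varepsilon_k)\}\le(1+\delta+\Lambda)\,\omega(\varepsilon_k).$$
Lemma 3.3(i) and (3.16) give $E_k(z)_+=O(s_k)$, and (3.13) gives $\sum\alpha_kE_k(z)_+<\infty$.

So the hypothesis of Lemma 3.4 holds for either value of $\delta$. By (3.9) and (3.15), $\sum\alpha_k=\infty$, and the lemma yields weak convergence.

(ii) Here $\delta=0$, and $r_k\le g_k+\varepsilon_k$ by (3.4). By (3.9) and Lemma 3.1, $K=\sum\gamma_kr_k^2$ is finite. Thus
$$\sum_{j<k}r_j^2\le\frac K{\gamma_k}\le\frac K\gamma(1+\sigma_k)\log^2(\mathrm e+\sigma_k).$$
If $\sigma_k\to\infty$, then (3.14) with $t=\sigma_k^{-1/4}$ gives $\sigma_k\le N\sqrt{\sigma_k}+o(\sigma_k)$, which is impossible. So $\{\sigma_k\}$ is bounded. Hence $\inf\alpha_k>0$ and $\sum r_k^2<\infty$. Since $\Gamma(\bar x^k)=r_k$, the rate follows.

(iii) As $\delta>0$, (3.9) and Lemma 3.1 give $\sum\gamma_kg_k<\infty$. For large $k$ we have $\varepsilon_k=\omega_1(\varepsilon_k)$, so (3.13) and (3.16) give $\sum\gamma_k\varepsilon_k<\infty$. By (3.5), $\sum\gamma_k\Gamma(\bar x^k)<\infty$. Therefore
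$$\min_{j\le k}\Gamma(\bar x^j)\le\frac2k\sum_{k/2\le j\le k}\Gamma(\bar x^j)\le\frac2{k\gamma_k}\sum_{j\ge k/2}\gamma_j\Gamma(\bar x^j)=o\Big(\frac1{k\gamma_k}\Big). \tag{3.17}$$
By Lemma 3.2(iii), $s_j\le\varepsilon_j=O(\rho_j^{1+\nu})$, where $\nu=1$ in the Lipschitz case. Hölder's inequality and $\sum\rho_j^2<\infty$ give $\sigma_k=O(k^{(1-\nu)/2})$. For $\nu<1$ this yields $1/\gamma_k=O(k^{(1-\nu)/2}\log^2k)$, and for $\nu=1$ it yields $\inf\gamma_k>0$. The assertions now follow from (3.17) and Lemma 3.1.

(iv) Suppose that $\{x^k\}$ is bounded, and take $M$ from Lemma 3.2(iii). If $\sum\alpha_k$ were finite, then (3.6) and Lemma 3.2(i) would give $\sum\rho_k^2<\infty$. This would imply $\sum\varepsilon_k^2<\infty$, contradicting (3.15). So $\sum\alpha_k=\infty$.

Since $S=\emptyset$, the weakly lower semicontinuous function $\max\{c,f-\delta\}$ is positive everywhere. By weak compactness, there is $\theta>0$ such that it is at least $4\theta$ on a closed ball containing all $\bar x^k$. In particular $r_k\ge4\theta$. Choose $y\in C$ with $f(y)_+\le\delta+\theta$, and distinguish two kinds of indices.

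* If $\varepsilon_k<2\theta$, then $c(\bar x^k)<4\theta$, so $f(\bar x^k)\ge\delta+4\theta$ and $f_k(\bar x^k)\ge\delta+2\theta$. Lemma 3.2(ii) gives $E_k(y)\le-2\theta^2/M^2$.
* If $\varepsilon_k\ge2\theta$, then $\rho_k\ge2\theta/M$ and $s_k\ge\min\{1,16\theta^2\}\,\omega(2\theta)>0$. If there are infinitely many such indices, then $\sigma_k\to\infty$ and $\alpha_k\to0$. By Lemma 3.2(i), all sufficiently large indices of this kind then satisfy $(1-\mu^2)\rho_k^2-2\alpha_kE_k(y)\ge\alpha_k$.

By (3.6), for all large $k$,
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\min\{1,4\theta^2/M^2\}\,\alpha_k .$$
This contradicts $\sum\alpha_k=\infty$. ∎

**Remark 3.2** (1) Run the algorithm of [7] on a consistent problem. By (3.4) and (3.9), $\sum s_k\le\sum r_k^2<\infty$ along that run. If $T\ge\sum s_k$, the self-tuning algorithm produces exactly the same iterates.

(2) The rates in (iii) also hold at a point that can be computed without knowing $\delta$, namely the average of $\bar x^j$ over $k/2\le j\le k$. Indeed, the convex function $(1+\Lambda)c_++(f-\delta)_+$ lies between $\Gamma$ and $(1+\Lambda)\Gamma$, so (3.17) applies.

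## 4 Applications and examples

The set $S$ is defined through $q$. The least-distance problem (1.2) can be treated as well, still using only subgradients.

**Corollary 4.1** *Assume (A1) and (A2). Suppose that (1.1) is consistent, or that (1.2) has a solution and $\inf c<0$, $\inf q<0$. Apply the self-tuning algorithm in $H_1\times H_2$ to*
$$\tilde c(x,y)=\max\{c(x),q(y)\},\qquad\tilde A(x,y)=Ax-y,\qquad\tilde q=\|\cdot\| .$$
*Then the iterates converge weakly to $(x^*,P_QAx^*)$ for a solution $x^*$ of (1.2).*

*Proof* The new data satisfy (A1) and (A2). They are consistent or satisfy Slater's condition, so (A3) holds by Lemma 2.4(i). Their set (1.3) consists of the minimizers of $\|Ax-y\|$ on $C\times Q$, which are the stated pairs. Apply Theorem 3.2(i). ∎

The application considered in [7] is the LASSO problem [25],
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|_2^2\quad\text{subject to}\quad\|x\|_1\le t, \tag{4.1}$$
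with $t>0$. The theorem of [7] covers it only when the optimal value is zero.

**Corollary 4.2** *Let $c(x)=\|x\|_1-t$, $q(y)=\frac12\|y-b\|_2^2$ and $\omega=\omega_1$. For every $b$, the self-tuning algorithm converges to a solution of (4.1), and $\min_{j\le k}\Gamma(\bar x^j)=o(k^{-1/2}\log^2k)$.*

*Proof* The set $C$ is compact and $c(0)<0$. Apply Lemma 2.4(i) and Theorem 3.2. ∎

### 4.1 Limits of the unchanged algorithm

**Example 4.1** (*The threshold $\kappa<1$ for affine $c$ cannot be increased.*) Let $\gamma,l,\mu$ be arbitrary, and let $\delta\in(0,1)$ and $p>0$. Take $H_1=\mathbb R$, $H_2=\mathbb R^2$ and
$$c\equiv-1,\qquad Ax=(px,0),\qquad q(y)=\|y-(0,1)\|-1+\delta .$$
Then $f(x)=\sqrt{1+p^2x^2}-1+\delta$, $S=\{0\}$, $d(0)=\delta$, $L_f=p^2$ and $\lambda=0$. So $\kappa=\gamma\delta p^2/2$, which can take any positive value.

Here $\|\eta^k\|=1$, and (3.2) reduces to $\alpha_kf'(x^k)^2\le\mu$. Hence $x^{k+1}=\Phi_{\alpha_k}(x^k)$, where
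$$\Phi_\alpha(x)=x-\alpha\big(1-\alpha f'(x)^2\big)f(x)f'(x).$$
Each $\Phi_\alpha$ is real analytic. It is nonconstant, because $\Phi_\alpha(x)/x\to1-\alpha p^2(1-\alpha p^2)\ge3/4$ as $x\to\infty$. Its fibres are therefore countable. With $\gamma_k\equiv\gamma$ the steps lie in the countable set $\{\gamma l^m:m\ge0\}$, so only countably many starting points ever reach $0$.

Since $|x^{k+1}-x^k|\ge\beta\gamma(1-\mu)\delta|f'(x^k)|$, the only possible limit is $0$. Near $0$ we have $\alpha_k=\gamma$, and $\Phi_\gamma'(0)=1-2\kappa$. If $\kappa>1$, then $|\Phi_\gamma(x)|>|x|$ for all small $x\ne0$. The algorithm then diverges for all but countably many $x^0$.

**Example 4.2** (*Smoothness of $c$ cannot be dropped from Theorem 3.1.*) In (4.1), take $n=2$, $A=I$, $t=1$ and $b=(1+2\tau,\tau)$ with $\tau>0$. Use $c$ and $q$ as in Corollary 4.2, with the usual subgradient $\xi^k=\operatorname{sign}(x^k)\in\{-1,0,1\}^2$. The unique solution is $z=(1,0)$, because $b-z\in2\tau\,\partial c(z)$. The value $\delta=5\tau^2/2$ can be arbitrarily small.

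Suppose that $x^k\to z$ for some choice of trial steps. By Lemma 3.1, $\rho_k\to0$. Hence
$$h_k(\bar x^k)\to\tfrac12\|z-b\|>0,\qquad -a_k\to(2,1)/\sqrt5 .$$
By (3.3), there are $\nu_k\ge0$ with
$$x^k-x^{k+1}=\alpha_kh_k(\bar x^k)_+\,a_k+\nu_k\xi^k .$$
The vector $(2,1)$ has positive distance from the finitely many rays generated by $\{-1,0,1\}^2$. So there is $K>0$ such that $\|x^{k+1}-x^k\|\ge K\alpha_k$ for large $k$, and therefore $\alpha_k\to0$.

For $\gamma_k\equiv\gamma$ this contradicts Lemma 3.1. The unchanged algorithm thus fails to converge to $z$, for all parameters and all starting points. On this problem the steps must vanish, and by Corollary 4.2 the self-tuning algorithm converges to $z$.

## 5 Conclusions

The consistency assumption in the theorem of Gibali, Liu and Tang can be removed in two ways. For solvable problems with Lipschitz gradients and a Lagrange multiplier, the unchanged algorithm converges weakly to a point of least violation below an explicit threshold. For solvable nonsmooth problems satisfying (A3), one scalar recursion gives the same conclusion for all parameters, and it keeps the steps bounded away from zero on consistent problems.

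We have shown the threshold to be sharp only for affine $c$. The best threshold for a curved constraint is left open, and we make no convergence claim for the self-tuning algorithm when (A3) fails.

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Byrne, C.: A unified treatment of some iterative algorithms in signal processing and image reconstruction. Inverse Probl. **20**, 103–120 (2004)
4. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
5. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
6. Qu, B., Xiu, N.: A note on the CQ algorithm for the split feasibility problem. Inverse Probl. **21**, 1655–1665 (2005)
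7. Gibali, A., Liu, L.-W., Tang, Y.-C.: Note on the modified relaxation CQ algorithm for the split feasibility problem. Optim. Lett. **12**, 817–830 (2018)
8. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
9. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450
10. Zhang, L., Wang, J., Li, C., Yang, X.: Convergence rate of the relaxed CQ algorithm under Hölderian type error bound property. Optimization, doi:10.1080/02331934.2022.2154606
11. Butnariu, D., Censor, Y., Gurfil, P., Hadar, E.: On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces. arXiv:0804.3647
12. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529
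13. Bello Cruz, J.Y., Iusem, A.N.: Convergence of direct methods for paramonotone variational inequalities. Comput. Optim. Appl. **46**, 247–263 (2010)
14. Bello Cruz, J.Y., Díaz Millán, R.: A relaxed-projection splitting algorithm for variational inequalities in Hilbert spaces. arXiv:1312.3921
15. Nedić, A.: Random algorithms for convex minimization problems. Math. Program. **129**, 225–253 (2011)
16. He, S., Wu, T.: A modified subgradient extragradient method for solving monotone variational inequalities. J. Inequal. Appl. **2017**, 89 (2017)
17. Cao, Y., Guo, K.: On the convergence of inertial two-subgradient extragradient method for variational inequality problems. Optimization **69**, 1237–1253 (2020)
18. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
19. Li, X., Orabona, F.: On the convergence of stochastic gradient descent with adaptive stepsizes. In: Proceedings of AISTATS (2019)
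20. Rodomanov, A., Kavis, A., Wu, Y., Antonakopoulos, K., Cevher, V.: Universal gradient methods for stochastic convex optimization. In: Proceedings of ICML (2024)
21. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
22. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
23. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley (1969)
24. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
25. Tibshirani, R.: Regression shrinkage and selection via the LASSO. J. R. Stat. Soc. Ser. B **58**, 267–288 (1996)
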